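\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ep}{\epsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Support-Constrained OMP for Off-Grid Targets: A Single-Iterate Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of the recovery guarantee of Fannjiang and Tseng for Support-Constrained Orthogonal Matching Pursuit (SCOMP). Only one iterate is examined, the last one reached by correct selections alone. One estimate at this iterate excludes false selections, repeated selections, early stopping and vanishing amplitudes together. One identity then gives termination and the error bound. No auxiliary lemma is needed. The argument covers both radar ranging and Spotlight synthetic aperture radar (SAR), and it replaces the constants $2$ and $3$ in the original error bounds by the optimal constant $1$.
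\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing describes a radar scene by a sparse vector on a grid, and its accuracy suffers when the scatterers lie between grid points \cite{CSPC}. Fannjiang and Tseng \cite{FT} reduce this mismatch by attaching a first-order correction column to each grid point. Their algorithm, Support-Constrained Orthogonal Matching Pursuit (SCOMP), selects a column together with its correction. Their main theorem says that, for small coherence and noise, SCOMP returns the exact support with an amplitude error of the order of the noise.

The proof in \cite{FT} follows the analysis of Orthogonal Matching Pursuit (OMP) by Donoho, Elad and Temlyakov \cite[Theorem 5.1]{DET}. It orders the targets by strength, treats the first selection, and restarts the argument by means of the uniqueness of sparsest representations. A further computation excludes early stopping, and a singular value lemma gives the error bound. Other proofs are available for related algorithms. Cai and Wang \cite{CW} treat OMP with noise by eigenvalue estimates, and Wang and Shim \cite{WS} give a short proof without noise through the restricted isometry property. Closest to SCOMP is the block OMP analyzed by Ben-Haim and Eldar \cite[Theorem 2]{BE} and by Fang and Li \cite{FL}. Their theorems do not contain that of \cite{FT}: they rank blocks by the $2$-norm instead of the $1$-norm, and they take the number of iterations as given.

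Do selection and stopping have to be analyzed separately, and at every stage? We show that it is enough to look at the last iterate reached by correct selections. Whatever ends the run of correct selections, it forces every correlation with the residual to be small. The iterate is then closer to the true vector than the strength of the weakest target, so it has missed no target. The complete proof takes less than a page (Appendix \ref{app}).

The ingredients have precedents. Tropp \cite{Tropp} bounds the approximation error of OMP at the first step where his selection criterion fails. Lounici \cite{Lounici} passes from small correlations to a sup-norm error bound for the Lasso and the Dantzig selector. For OMP stopped by a correlation threshold, Makurin, Malykhin, Ryutin and Temlyakov \cite[Theorem 1.2]{MMRT} use an unselected large coefficient both to force a correct choice and to prevent stopping. A diagonal shift of the Gram matrix, opposite in sign to ours, appears in \cite[Lemma 4]{WS}. The error constant $1$ is known for OMP \cite{DET} and block OMP \cite{BE}. Our contribution is to reduce the whole guarantee for SCOMP to one estimate and one identity for a single vector.

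In Section \ref{sec:mono} we recall the model and the algorithm and state the guarantee (Theorem \ref{thm1}). In Section \ref{sec:sar} we state its counterpart for Spotlight SAR (Theorem \ref{thm2}). We close by comparing the proof with the earlier ones (Section \ref{sec:con}).

\section{Monostatic signal model}\label{sec:mono}

\subsection{Off-grid targets}

For $m$ samples and $n$ grid points, the grid-corrected model of \cite{FT} is
\begin{equation}\label{model}
Y=\bF X+\bG X'+E,\qquad \supp(X')\subseteq\supp(X),
\end{equation}
with $\bF,\bG\in\mathbb{C}^{m\times n}$. The vector $X$ carries the target amplitudes, and $X'_j$ is proportional to $X_j$ times the offset of the target from grid point $j$. The term $E$ collects the noise and the remaining gridding error.

We use nothing about $\bA=[\bF\ \bG]$ except that its columns $A_i$ have a common $2$-norm $c>0$. The radar matrices of \cite{FT} have $c=\sqrt m$. The mutual coherence and the normalized noise level are
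\begin{equation}\label{mu}
\mu=c^{-2}\max_{i\neq l}|A_i^*A_l|,\qquad \ep=\|E\|_2/c.
\end{equation}
Throughout, $\cS=\supp(X)$ and $s=|\cS|\geq1$.

\subsection{Support-constrained OMP}

The algorithm of \cite{FT} is reproduced below, with $F_j$ and $G_j$ the columns of $\bF$ and $\bG$. Ties may be broken arbitrarily.

\medskip
\begin{center}
\begin{tabular}{||l||}
\hline
\multicolumn{1}{||c||}{{\bf Algorithm 1.}\quad SCOMP \cite{FT}}\\ \hline
Start from $X^0=X'^{\,0}=0$, $R^0=Y$, $\cS^0=\emptyset$. At stage $k=1,2,\ldots$\\
\quad 1) choose an index $j$ with the highest score $|F_j^*R^{k-1}|+|G_j^*R^{k-1}|$;\\
\quad 2) set $\cS^k=\cS^{k-1}\cup\{j\}$;\\
\quad 3) let $(X^k,X'^{\,k})$ minimize $\|Y-\bF V-\bG V'\|_2$\\
\qquad\quad over $\supp(V')\subseteq\supp(V)\subseteq\cS^k$;\\
\quad 4) set $R^k=Y-\bF X^k-\bG X'^{\,k}$;\\
\quad 5) if $\|R^k\|_2\leq\|E\|_2$, stop and return $(\widehat X,\widehat X')=(X^k,X'^{\,k})$.\\
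\hline
\end{tabular}
\end{center}
\medskip

The feasible set in step 3 is dense in the linear space of all pairs supported in $\cS^k$, since zero entries of $V$ on $\cS^k$ can be perturbed. A minimizer over the feasible set therefore minimizes over that space, and so
\begin{equation}\label{orth}
R^k\ \text{is orthogonal to every column attached to a point of}\ \cS^k.
\end{equation}

The next statement is \cite[Theorem 1]{FT}, with the factor $2$ removed from the error bound.

\begin{theorem}\label{thm1}
Let $X_{\min}=\min_{j\in\cS}\big(|X_j|+|X_j'|\big)$ and assume that
\[
(4s-1)\mu+\frac{4\ep}{X_{\min}}<1.
\]
Then SCOMP stops at stage $s$, its output satisfies $\supp(\widehat X)=\supp(X)$, and
\begin{equation}\label{err}
\|\widehat X-X\|_2^2+\|\widehat X'-X'\|_2^2\leq\frac{\ep^2}{1-(2s-1)\mu}.
\end{equation}
\end{theorem}

Appendix \ref{app} contains the proof. It does not depend on the following remarks.

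\begin{remark}\label{rmk:sharp}
The bound \eqref{err} is attained for every $\mu<1/(4s-1)$. Take $n=s$, let $\mathbf 1\in\mathbb{C}^{2s}$ be the vector of ones, and choose $\bA$ with the positive definite Gram matrix $c^2\big((1+\mu)\bI-\mu\mathbf 1\mathbf 1^*\big)$. Let $E=t\bA\mathbf 1$ with $t>0$ small. The output differs from $(X,X')$ by $t\mathbf 1$, and both sides of \eqref{err} equal $2st^2$.
\end{remark}

\begin{remark}
In \cite{FT} the theorem is written with $\|E\|_2$ in place of $\ep$ and is proved for $c=1$. Theorem \ref{thm1} implies that wording for every $c\geq1$, in particular for the radar matrices. For small $c$ the normalization \eqref{mu} cannot be omitted: when $c^2<1/2$, the squared error in Remark \ref{rmk:sharp} exceeds $2\|E\|_2^2/(1-(2s-1)\mu)$.
\end{remark}

\begin{remark}
The feasible set in step 3 is not closed. As in \cite{FT}, speaking of the SCOMP iterates presupposes that the minima are attained. If step 3 is replaced by ordinary least squares over all pairs supported in $\cS^k$, they always are. The same proof then applies, and the conclusion about the support reads $\supp(\widehat X)\cup\supp(\widehat X')=\cS$.
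\end{remark}

\section{Spotlight SAR}\label{sec:sar}

A target in the plane has two offsets, so each grid point carries three columns:
\[
Y=\bF X+\bG X'+\bH X''+E,\qquad \supp(X')\cup\supp(X'')\subseteq\supp(X).
\]
Now $\bA=[\bF\ \bG\ \bH]$. Its columns are again assumed to have a common norm $c$, and $\mu$ and $\ep$ are given by \eqref{mu}. The algorithm 2D SCOMP of \cite{FT} adds $|H_j^*R^{k-1}|$ to the score and fits $\bF V+\bG V'+\bH V''$ to $Y$ subject to $\supp(V')\cup\supp(V'')\subseteq\supp(V)\subseteq\cS^k$. The stopping rule is unchanged, and \eqref{orth} holds for the same reason as before.

The next statement is \cite[Theorem 2]{FT}, with the factor $3$ removed from the error bound.

\begin{theorem}\label{thm2}
Let $X_{\min}=\min_{j\in\cS}\big(|X_j|+|X_j'|+|X_j''|\big)$ and assume that
\[
(6s-1)\mu+\frac{6\ep}{X_{\min}}<1.
\]
Then 2D SCOMP stops at stage $s$, its output satisfies $\supp(\widehat X)=\supp(X)$, and
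\[
\|\widehat X-X\|_2^2+\|\widehat X'-X'\|_2^2+\|\widehat X''-X''\|_2^2\leq\frac{\ep^2}{1-(3s-1)\mu}.
\]
\end{theorem}

Appendix \ref{app} is written for any number $d$ of columns per grid point. Theorems \ref{thm1} and \ref{thm2} are the cases $d=2$ and $d=3$. Ordinary OMP is the case $d=1$, and three-dimensional scenes correspond to $d=4$.

\section{Conclusion}\label{sec:con}

We proved the guarantees of \cite{FT} by bounding the error of one iterate. The resulting inequality \eqref{key} replaces the analysis of the first selection, the restart at later stages and the lower bound on the residual. It also shows that no recovered amplitude vanishes, which correct selection alone does not give. The identity in \eqref{pyth} then yields both termination and the error bound.

The proof does not order the targets or invoke uniqueness of sparse representations, as \cite{FT} does. It uses none of the spectral lemmas, pseudoinverses or restricted isometry constants found in \cite{BE,CW,DET,FL,WS}. Because the diagonal of the Gram matrix is shifted, all remaining entries obey the same bound. True and false indices are therefore covered by one formula, and products within a block need not be separated from products between blocks.

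\appendix

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{app}

Let $d$ be the number of columns per grid point. Stack $X,X',\ldots$ into one vector $U\in\mathbb{C}^{dn}$, and stack the $k$-th iterate likewise into $U^k$. For $W\in\mathbb{C}^{dn}$, let $|W|_j$ be the sum of the moduli of the $d$ entries attached to grid point $j$. The score of $j$ for a residual $R$ is then $|\bA^*R|_j$, and $X_{\min}=\min_{j\in\cS}|U|_j$. The hypothesis reads
\begin{equation}\label{hyp}
2d\ep<\big(1-(2ds-1)\mu\big)X_{\min}.
\end{equation}

\begin{proof}
Dividing $\bA$, $Y$ and $E$ by $c$ changes neither the iterates nor the stopping time, so let $c=1$. Write
\[
\bA^*\bA=(1+\mu)\bI+\bN.
\]
Every entry of $\bN$, on or off the diagonal, has modulus at most $\mu$.

Let $k\in\{0,\ldots,s\}$ be the last stage at which $\cS^k$ consists of $k$ distinct elements of $\cS$. Put
\[
Z=U-U^k,\qquad M=\max_j|Z|_j,\qquad R=R^k=\bA Z+E.
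\]
Since $Z$ vanishes at grid points outside $\cS$, we have $\|Z\|_1\leq sM$. Each entry of $\bA^*R-(1+\mu)Z=\bN Z+\bA^*E$ thus has modulus at most $s\mu M+\ep$, and
\begin{equation}\label{est}
\big|\bA^*R-(1+\mu)Z\big|_j\leq\eta:=d(s\mu M+\ep)\qquad\text{for all }j.
\end{equation}

\emph{No score $|\bA^*R|_j$ exceeds $\eta$.} Indeed, if the algorithm stops at stage $k$, then $\|R\|_2\leq\ep$ and every score is at most $d\ep$. Otherwise it selects an index $j$ of highest score. By the choice of $k$, either $j\in\cS^k$, and the score is $0$ by \eqref{orth}, or $j\notin\cS$, and the score is at most $\eta$ by \eqref{est} because $|Z|_j=0$.

By \eqref{est} and the triangle inequality it follows that $(1+\mu)M\leq2\eta=2d(s\mu M+\ep)$. In view of \eqref{hyp},
\begin{equation}\label{key}
M\leq\frac{2d\ep}{1-(2ds-1)\mu}<X_{\min}.
\end{equation}
Hence $|U^k|_j\geq X_{\min}-M>0$ for every $j\in\cS$, and the constraint in step 3 forces $X_j^k\neq0$. Thus $\cS\subseteq\supp(X^k)\subseteq\cS^k\subseteq\cS$. These sets are therefore equal, and $k=s$.

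Since $\cS^k=\cS$, \eqref{orth} shows that $R$ is orthogonal to $\bA Z$. From $E=R-\bA Z$ we obtain
\begin{equation}\label{pyth}
\ep^2-\|R\|_2^2=\|\bA Z\|_2^2\geq(1+\mu)\|Z\|_2^2-\mu\|Z\|_1^2\geq\big(1-(ds-1)\mu\big)\|Z\|_2^2.
\end{equation}
The first inequality is the entrywise bound on $\bN$. The second is the Cauchy--Schwarz inequality, as $Z$ has at most $ds$ nonzero entries. By \eqref{pyth}, $\|R\|_2\leq\ep$, so the algorithm stops at stage $s$ and returns $U^k$. Also by \eqref{pyth}, $\|U^k-U\|_2^2\leq\ep^2/(1-(ds-1)\mu)$.
\end{proof}

\end{document}
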